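# The Computational Price of Smoothness in Frequency Domain Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency domain principal component analysis produces one $d$-dimensional subspace per frequency, and these subspaces are easier to interpret when neighbors are required to be close. Namdari, Manatunga, Ferrarelli and Krafty (2024) combine this requirement with sparsity and frequency localization, and replace the resulting program by a sequential relaxation. We study how well the program can be solved, in the worst case, when only the smoothness constraint is kept. If $d$ is part of the input, approximation within some constant factor is NP-hard, already for two frequencies and well-conditioned matrices with a constant eigengap. If $d=1$ and the number of frequencies is unrestricted, inverse-polynomial accuracy is NP-hard. Conversely, a $(1-\delta)$-approximation can be computed in time $2^{\mathrm{poly}(d/\delta)}$ times a fixed polynomial in the input size, and a constant factor is attainable for all $d$ in randomized polynomial time. Under the exponential time hypothesis, the running time must be exponential in a power of $d$ and in a power of $1/\delta$. If frequency localization is restored, there is no polynomial-time approximation scheme even for $d=1$, unless P = NP.

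## 1 Introduction

Principal component analysis (PCA) owes much of its popularity to the fact that a nonconvex variance maximization is solved exactly by an eigendecomposition. The frequency domain PCA of Brillinger (2001) keeps this property, because it treats the spectral matrix at each frequency separately. In high dimensions the resulting subspaces are noisy and erratic across frequency. Namdari et al. (2024) therefore add three constraints: each subspace involves few variables, few frequencies are retained, and the projections at adjacent frequencies are within $\varepsilon$ in Frobenius norm.

They do not solve this program directly. They relax it, pass once through the frequencies, and prove a consistency theorem for the output, with no guarantee on the objective value. Sparsity is a familiar obstacle to such a guarantee, since sparse PCA is hard to approximate for a single matrix (Chan et al., 2016; see Del Pia and Zhou, 2026, for exact hardness with several components). Localization on its own amounts to sorting. This leaves the constraint that ties the frequencies together. Can a sequence of ordinary, dense eigenvalue problems still be solved once their solutions must be close?

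The same coupling appears elsewhere. Co-regularized spectral clustering maximizes two trace objectives plus the overlap of the two subspaces, by alternating eigendecompositions (Kumar et al., 2011). Woodruff and Zhou (2026) control the distance between successive projections in online low-rank approximation. We know of no hardness result or approximation scheme for the offline problem considered here.

The closest hardness results that we know concern general quadratic objectives on Grassmannians (Lai et al., 2024) or general bilinear objectives on unitary groups (Briët et al., 2017). There the instance can be written into the quadratic terms. Here the data enter linearly and the coupling is always the same. Having two data matrices is not in itself an obstacle, as fair PCA with two groups is solvable in polynomial time (Tantipongpipat et al., 2019). On the algorithmic side, Naor et al. (2014) give constant-factor rounding under orthogonality constraints. Barvinok (1993) and Grigoriev and Pasechnik (2005) solve systems of a fixed number of quadratic equations, in a time whose exponent grows with that number.

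The main contribution of this article is to show that smoothness alone makes PCA hard to approximate, and that two frequencies suffice when the rank is unrestricted. We also show that rank one is hard to solve to high accuracy over many frequencies. Two algorithms show that these barriers are of the right kind. One is an approximation scheme for fixed rank, in which the exponent of the input size depends on neither the rank nor the accuracy. The other attains a constant factor for all ranks. Borrowed techniques are credited where they are used.

Section 2 states the optimization problems and Section 3 describes the approximation scheme. The theorems are in Section 4, and Section 5 discusses their limitations. All proofs are in the Appendix.

### Notation

We write $A^\dagger$ for the conjugate transpose, $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$, $\|A\|$ for the Frobenius norm, $\|A\|_{op}$ for the operator norm, and $\{A,B\}=AB+BA$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. A *reflection* is a Hermitian unitary matrix. An *isometry* is a matrix $V$ with $V^\dagger V=I$, and it is a *frame* of the projection $VV^\dagger$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. Auxiliary letters are local to each proof.

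## 2 Smooth Principal Components

### 2.1 Optimization Problem

Let $F_1,\dots,F_N$ be positive semidefinite $p\times p$ matrices, thought of as spectral estimates at consecutive Fourier frequencies. Over orthogonal projections $\Pi_1,\dots,\Pi_N$ of rank $d$ on $\mathbb C^p$, consider

$$
\text{maximize }\sum_{\ell=1}^N\operatorname{tr}(F_\ell\Pi_\ell)\quad\text{subject to }\|\Pi_{\ell+1}-\Pi_\ell\|\le\varepsilon,\quad \ell<N. \tag{1}
$$

We call a feasible sequence a *path* and denote the optimum by OPT. The entries of the $F_\ell$ have rational real and imaginary parts, and $\varepsilon^2\in(0,2d]$ is rational.

This is the program in Section 2.5 of Namdari et al. (2024), with the inequality closed, all variables allowed, and all frequencies retained. A prescribed band is covered by setting $F_\ell=0$ outside it. The *localized* version of (1) maximizes $\sum_\ell\beta_\ell\operatorname{tr}(F_\ell\Pi_\ell)$ jointly over paths and weights $\beta_\ell\in[0,1]$ with $\sum_\ell\beta_\ell\le\eta$.

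### 2.2 Penalized and Relaxed Forms

For two frequencies, the penalized form of (1) is the unconstrained maximization of

$$
\operatorname{tr}(F_1\Pi_1)+\operatorname{tr}(F_2\Pi_2)+\operatorname{tr}(\Pi_1\Pi_2). \tag{2}
$$

This is the form of the objective of Kumar et al. (2011). The relaxation of Namdari et al. (2024), again without sparsity or localization, maximizes

$$
\operatorname{tr}(F_1\Pi_1)+\sum_{\ell=2}^N\operatorname{tr}\big([(1-\theta)F_\ell+\theta\,\Pi_{\ell-1}F_\ell\Pi_{\ell-1}]\,\Pi_\ell\big) \tag{3}
$$

for a smoothing parameter $\theta$.

## 3 Approximation Procedure

An approximation algorithm for (1) cannot simply choose $\Pi_\ell$ as a function of $F_1,\dots,F_\ell$. To see this, take $d=1$ and $F_1=\dots=F_{N-1}=0$. Some diagonal entry of $\Pi_{N-1}$, say the $j$th, is at most $1/p$. For $F_N=e_je_j^\dagger$ the rule earns at most $(p^{-1/2}+\varepsilon)^2$, while OPT $=1$.

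Our procedure instead cuts the frequencies into blocks, lists the possible shapes of a path within a block, and finds the best position of each shape in $\mathbb C^p$. Fix $\delta\in(0,1/2]$.

### 3.1 Blocks and Cells

Any two projections of rank $d$ can be joined in $L=\lceil\pi\sqrt{d/2}/\varepsilon\rceil$ feasible steps (Fact 1 in Appendix A.3). This permits the shifting technique of Baker (1994). Divide the frequencies into consecutive windows of length $L$, put $b=\lceil1/\delta\rceil$, and delete the windows whose index lies in one residue class modulo $b$. The remaining runs are the *blocks*. A block with $n_0$ frequencies satisfies

$$
n_0\varepsilon\le T:=4b\sqrt d .
$$

Given $\tau\in(0,1/10]$, put $m=\max(1,\lfloor\tau/\varepsilon\rfloor)$. Divide the block into $k=\lceil n_0/m\rceil$ *cells* of $m$ frequencies, the last possibly shorter. The first frequency of a cell is its *knot*. Then

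$$
m\varepsilon\ge\tau/2,\qquad k\le 3T/\tau,\qquad m\varepsilon\le\tau\ \text{ if } m\ge2. \tag{4}
$$

### 3.2 Shapes

Take $\tau=\delta^2/(49dT^3)$ and $r=\min(p,kd)$. Let $J$ consist of the first $d$ columns of $I_r$. For $B\in\mathbb C^{(r-d)\times d}$ define

$$
E(B)=\exp\begin{pmatrix}0&-B^\dagger\\ B&0\end{pmatrix},\qquad \chi(B)=\|E(B)JJ^\dagger E(B)^\dagger-JJ^\dagger\|.
$$

Fix a grid that approximates every $B$ with $\|B\|\le2\sqrt d$ to within $\tau^3/12$. A *shape* is a tuple $B_1,\dots,B_{k-1}$ of grid points satisfying $\chi(B_i/m)\le(1-\tau^2/2)\varepsilon$.

Set $B_k=0$, $G_1=I_r$ and $G_{i+1}=G_iE(B_i)$. At the frequency $\ell$ that lies $j$ steps after the $i$th knot, with $0\le j<m$, put $C_\ell=G_iE(jB_i/m)J$. For every $p\times r$ isometry $X$, the frames $XC_\ell$ define a path on the block. Its value is the positive semidefinite quadratic form

$$
q(X)=\sum_\ell\operatorname{tr}(C_\ell^\dagger X^\dagger F_\ell XC_\ell). \tag{5}
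$$

### 3.3 The Algorithm

> **Algorithm 1.** For each of the $b$ residue classes:
>
> 1. In each block and for each shape, maximize (5) over isometries to within a factor $1-\delta$, using Lemma 4.
> 2. Keep the best path found in each block.
> 3. Join adjacent blocks by geodesics across the deleted windows, and extend the path as a constant at the two ends.
>
> Return the best of the $b$ paths.

## 4 Theoretical Analysis

We first state the lower bounds. They apply to estimating the optimal value, and hence also to finding a near-optimal solution. They hold whether the projections are complex or are required to be real.

**Theorem 1 (Two frequencies).** *There are absolute constants $\delta_0,g_0,\theta_0>0$ such that the following hold for $N=2$, with $d$ part of the input.*

*(I) It is NP-hard to approximate the optimum of (1), or of (2), within a factor $1-\delta_0$. This is so even if $d=p/2$ and each $F_\ell$ is real, has its eigenvalues in $[1,3]$, and satisfies $\lambda_d(F_\ell)-\lambda_{d+1}(F_\ell)\ge g_0$.*

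*(II) For each fixed $\theta\in(0,\theta_0)$, it is NP-hard to approximate the optimum of (3) within a factor $1-\delta_0\theta$.*

**Theorem 2 (One component).** *Fix $d=1$ and a rational $\varepsilon^2\in(0,1)$. With $N$ and $p$ part of the input, it is NP-hard to approximate the optimum of (1) within a factor $1-N^{-20}$.*

Any real vectors $y_1,\dots,y_N$ are the discrete Fourier transform, at the positive Fourier frequencies, of a real series of length $2N$. The next theorem therefore concerns inputs that are periodograms.

**Theorem 3 (Periodograms).** *Restrict the input to $F_\ell=y_\ell y_\ell^\dagger$ with $y_\ell$ real, and let $N$, $p$ and $\varepsilon$ be part of the input. For some absolute constants $\delta_1,C>0$, each of the following is NP-hard:*

*(I) approximating (1) within $1-\delta_1$, with $d$ part of the input;*

*(II) approximating (1) within $1-N^{-C}$, with $d=1$;*

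*(III) approximating the localized version of (1) within $1-\delta_1$, with $d=1$.*

The upper bounds require no eigengap or other condition on the positive semidefinite input.

**Theorem 4 (Algorithms).** *Consider problem (1) over complex projections.*

*(I) Algorithm 1 is deterministic and returns a path of value at least $(1-4\delta)\,\mathrm{OPT}$. Its running time is $2^{(d/\delta)^C}$ times a fixed polynomial in the input size.*

*(II) There is a randomized algorithm, with running time polynomial in the input size uniformly in $d$, that returns a path of value at least $c\cdot\mathrm{OPT}$ with probability at least $2/3$.*

For unrestricted rank, Theorems 1 and 4(II) show that some constant factor is attainable and that factors close to one are NP-hard. For rank one, Theorem 4(I) gives a polynomial-time approximation scheme, and Theorem 2 excludes a fully polynomial one unless P = NP. By Theorem 3(III), the scheme cannot be extended to select the frequencies as well, unless P = NP.

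The form of the running time is also forced. The exponential time hypothesis states that 3-SAT requires time exponential in the number of variables (Impagliazzo and Paturi, 2001). Our reductions have polynomial size, so under this hypothesis there is $c>0$ with two consequences. Time $2^{d^c}$ times a polynomial does not suffice for accuracy $\delta_0$, even with $N=2$. Time $2^{\delta^{-c}}$ times a polynomial does not suffice for accuracy $\delta$, even with $d=1$.

## 5 Discussion

The step from one eigenvalue problem to two coupled ones already leads to hardness of approximation. An eigengap does not prevent this, and neither does passing to the relaxation (3) with a small smoothing parameter. With few components and a prescribed band, which is the usual setting in applications, the dense problem can be approximated to any fixed accuracy in polynomial time.

These are worst-case results. They do not conflict with the consistency theorem of Namdari et al. (2024), which concerns long series whose principal subspaces at adjacent frequencies are already close. Our algorithms do not impose sparsity, and Algorithm 1 is not practical as written. We have not optimized $\delta_0$, the ratio in Theorem 4(II), or the exponents. The best ratio for unrestricted rank remains open, as does the hardness of (3) for large $\theta$.

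## Appendix A: Proofs

Section A.1 proves the theorems, using the lemmas in Section A.2 and the published facts in Section A.3.

Two conventions concern numerical precision. Irrational data in the reductions are rounded to polynomially many bits. This is harmless because the objectives are Lipschitz in the data and all gaps are at least inverse polynomial. In the algorithms, eigendecompositions, matrix exponentials and convex programs are described as exact. They can be computed to exponentially small error in polynomial time (for the convex programs, see Grötschel et al., 1988), and the estimates are stable under such errors. The paths constructed within blocks have a feasibility margin, and the joins have one spare step.

### A.1 Proofs of the Main Results

#### A.1.1 Proof of Theorem 1

Many pairs of projections have the same difference (Davis, 1958). We make all pairs with a prescribed difference optimal, and then break the tie at second order by the size of a cut. The second-order step is in the spirit of the perturbative gadgets of Kempe et al. (2006).

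*Step 1: an energy that encodes cuts.* Take a cubic graph on $m$ vertices with maximum cut $\mathrm{MC}$. Split its edges greedily into five matchings. Let $T_1,\dots,T_5$ be the permutation matrices that swap matched vertices and fix the others. Take $r,A_1,A_2,A_3$ from Lemma 1 and put $k=mr$. Let

$$
\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \mathcal S=\left\{\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix}:U\text{ a }k\times k\text{ unitary}\right\}.
$$

For $u\in\{\pm1\}^m$ put $S^u=\sigma_x\otimes\operatorname{diag}(u)\otimes I_r\in\mathcal S$.

On the labels $0,\dots,18$ we place links $e=(a,b)$, each with a weight $w_e$ and a real orthogonal matrix $G_e$:

- The links $(0,a)$, $1\le a\le18$, have weight $1$ and $G_e=I$.
- The links $(1,2),(3,4),(5,6),(7,8)$ have weight $1$ and matrices $I_2\otimes A_1$, $I_2\otimes A_2$, $I_2\otimes A_3$ and $\sigma_x\otimes I_k$.
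- The links $(9,10),(11,12),\dots,(17,18)$ have weight $w\in(0,1)$ and matrices $\sigma_z\otimes T_i\otimes I_r$, $i=1,\dots,5$.

For $S_0,\dots,S_{18}\in\mathcal S$ define

$$
\mathcal E=\sum_{e=(a,b)}w_e\|S_a-G_eS_bG_e^\dagger\|^2 .
$$

Suppose first that all $S_a=S^u$. The links of weight one contribute zero, and the $i$th matching contributes $2wr\sum_x(u_x+u_{T_ix})^2$. Hence $\mathcal E=8wr(5m-2\,\mathrm{cut}(u))$.

For general $S_a$, let $\mathcal E_0$ be the contribution of the links of weight one. Then $\|S_a-S_0\|\le\sqrt{\mathcal E_0}$ for all $a$. Also $\|S_0-G_eS_0G_e^\dagger\|\le3\sqrt{\mathcal E_0}$ for the four matrices of the second group. By Lemma 1, all the $S_a$ are within $C\sqrt{\mathcal E_0}$ of a single $S^u$. Elements of $\mathcal S$ have norm $\sqrt{2k}$, so

$$
\mathcal E\ge\mathcal E_0+8wr(5m-2\,\mathrm{cut}(u))-Cw\sqrt{k\mathcal E_0}\ge8wr(5m-2\,\mathrm{MC})-C'w^2k. \tag{6}
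$$

*Step 2: the instance.* Let $p=38k$ and $d=p/2$, and view matrices as $19\times19$ arrays of blocks of order $2k$. For a rational $\mu\in(0,1/40]$ put $\mu_a=(a+1)\mu$ and $h_a=\sqrt{1-\mu_a^2}$, and define

$$
D_0=\bigoplus_a\mu_a\,\sigma_z\otimes I_k,\qquad \mathcal M=\Big\{\bigoplus_a h_aS_a:S_a\in\mathcal S\Big\}.
$$

For each link $e=(a,b)$ let $Y_{ab}=\sqrt{w_e/(h_ah_b)}\,G_e$ and $Y_{ba}=Y_{ab}^\dagger$. All other blocks of $Y$ are zero, and $\|Y\|_{op}\le C$.

For $H\in\mathcal M$ we have $H^2=I-D_0^2$, and therefore

$$
\|\{Y,H\}\|^2=2\operatorname{tr}(Y^2H^2)+2\operatorname{tr}(YHYH)=\Gamma_0-2\mathcal E, \tag{7}
$$

where $\Gamma_0=2\operatorname{tr}(Y^2(I-D_0^2))+8k\sum_ew_e$. For a small $t>0$, the instance is

$$
F_1=2I+D_0-t\{Y,D_0\},\qquad F_2=2I-D_0-t\{Y,D_0\},\qquad\varepsilon=\|D_0\|. \tag{8}
$$

If $t$ is small enough, the eigenvalues of $F_1$ and $F_2$ lie in $[1,3]$ and their $d$th eigengaps are at least $\mu$.

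*Step 3: an identity.* For projections $P,Q$ of rank $d$, write $D=P-Q$, $H=P+Q-I$ and $\Delta=D-D_0$. Expanding the products gives $\{D,H\}=0$ and $D^2+H^2=I$. Hence $\{D_0,H\}=-\{\Delta,H\}$, and

$$
\langle\{Y,D_0\},H\rangle=\langle Y,\{D_0,H\}\rangle=-\langle\{Y,H\},\Delta\rangle .
$$

Since $\operatorname{tr}\{Y,D_0\}=0$, we obtain

$$
\operatorname{tr}(F_1P)+\operatorname{tr}(F_2Q)=4d+\tfrac12\varepsilon^2+\tfrac12\|D\|^2+\Phi,\qquad \Phi:=t\langle\{Y,H\},\Delta\rangle-\tfrac12\|\Delta\|^2. \tag{9}
$$

*Step 4: the maximum of $\Phi$.* Below, $C_\mu$ depends only on $\mu$. Suppose that $\Phi\ge0$. Then $\|\Delta\|\le2t\|\{Y,H\}\|\le Ct\sqrt k$. We claim that $H$ is close to $\mathcal M$.

The map $X\mapsto\{D_0,X\}$ multiplies the block between two eigenspaces of $D_0$ by the sum of their eigenvalues. This sum is either zero or at least $\mu$ in modulus. Let $H'$ keep only the blocks of $H$ where it is zero. Then

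$$
\|H-H'\|\le\frac{\|\{\Delta,H\}\|}{\mu}\le\frac{2\|\Delta\|}{\mu},\qquad H'=\bigoplus_a\begin{pmatrix}0&W_a\\W_a^\dagger&0\end{pmatrix},\qquad\|W_a\|_{op}\le1 .
$$

From $H^2=I-D^2$ we get $\|H'^2-(I-D_0^2)\|\le2\|H-H'\|+2\|\Delta\|$. A unitary polar factor $U_a$ of $W_a$ therefore satisfies

$$
\|W_a-h_aU_a\|\le\|W_a^\dagger W_a-h_a^2I\|/h_a\le C_\mu\|\Delta\| .
$$

So $H$ is within $C_\mu t\sqrt k$ of $\mathcal M$. Completing the square gives $\Phi\le\frac12t^2\|\{Y,H\}\|^2$. It follows that, for all $P,Q$,

$$
\Phi\le\tfrac12t^2\max_{H_0\in\mathcal M}\|\{Y,H_0\}\|^2+C_\mu t^3k. \tag{10}
$$

Conversely, let $H_0\in\mathcal M$. The matrices $H_0\pm D_0$ are traceless reflections, so $(I+H_0\pm D_0)/2$ are projections of rank $d$. The matrix $\{Y,H_0\}$ has zero diagonal blocks. Dividing its blocks by differences of eigenvalues of $D_0$ gives a skew-Hermitian $K$ with $KD_0-D_0K=\{Y,H_0\}$. As $D_0$ has only 38 eigenspaces, $\|K\|_{op}\le C_\mu$.

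Conjugate both projections by $e^{tK}$. The new difference $D$ has the same spectrum as $D_0$, so $\|D\|=\varepsilon$. Moreover $\|\Delta-t\{Y,H_0\}\|_{op}\le C_\mu t^2$ and $\|H-H_0\|_{op}\le C_\mu t$. This pair has

$$
\Phi\ge\tfrac12t^2\|\{Y,H_0\}\|^2-C_\mu t^3k. \tag{11}
$$

We apply (11) with all $S_a=S^u$ for a maximum cut $u$. In that case the pair is real.

*Step 5: conclusion.* Combining (6), (7) and (9)–(11) gives

$$
\big|\mathrm{OPT}-\Gamma_1-16t^2wr\,\mathrm{MC}\big|\le Ct^2w^2k+C_\mu t^3k, \tag{12}
$$

where $\Gamma_1=4d+\varepsilon^2+t^2\Gamma_0/2-40t^2wk$ is computable. Also OPT $\le6d$. A $(1-\delta_0)$-approximation of OPT thus determines MC to within

$$
m\,\big(Cw+C_\mu t/w+C\delta_0/(t^2w)\big).
$$

Choose $w$, then $\mu$, then $t$, then $\delta_0$ as small constants, so that this is less than the quantity $gm$ of Fact 2. This proves (I) for problem (1).

Since $\operatorname{tr}(PQ)=d-\frac12\|D\|^2$, identity (9) shows that objective (2) equals $5d+\frac12\varepsilon^2+\Phi$. Bound (10) did not use the constraint, so the same argument applies to (2).

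For (II), use the input $I+\theta F_1$, $I+\theta F_2$. Objective (3) then equals $(2-\theta)d$ plus $\theta$ times objective (2), up to an error of at most $C\theta^2d$ uniformly in $P,Q$. A $(1-\delta_0\theta)$-approximation of (3) therefore gives the optimum of (2) to within $C(\delta_0+\theta)d$. The claim follows after decreasing $\delta_0$ and choosing $\theta_0$ small. ∎

#### A.1.2 Proof of Theorem 2

Constants in this proof may depend on $\varepsilon$. Define $\varphi\in(0,\pi/4)$ by $\sin\varphi=\varepsilon/\sqrt2$. A path is a sequence of unit vectors, and their phases can be chosen so that consecutive inner products are real and at least $\cos\varphi$.

Take the reflections $R_1,\dots,R_k$ of Lemma 2. The matrices $M_i=\cos\varphi\,I+\sin\varphi\,R_i$ are positive definite. Let $N=2k+1$, name the vectors of a path $x_0,y_1,x_1,\dots,y_k,x_k$, and put

$$
\mathrm{cost}=\sum_{i=1}^k\big(x_{i-1}^\dagger M_ix_{i-1}+2y_i^\dagger M_i^{-1}y_i+x_i^\dagger M_ix_i\big).
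$$

With $b=4/\cos2\varphi$, the quantity $Nb-\mathrm{cost}$ is an objective of the form (1) with real positive definite matrices. For an adjacent pair $x,y$ and the corresponding matrix $M$,

$$
x^\dagger Mx+y^\dagger M^{-1}y-2\cos\varphi=\|M^{-1/2}(Mx-y)\|^2+2(x^\dagger y-\cos\varphi). \tag{13}
$$

Both terms on the right are nonnegative, so $\mathrm{cost}\ge4k\cos\varphi$.

Suppose that a unit vector $x$ has $x^\dagger R_ix=0$ for all $i$. Then $M_ix$ is a unit vector whose inner product with $x$ is $\cos\varphi$. The path $x_i=x$, $y_i=M_ix$ attains the bound.

Conversely, suppose that $\mathrm{cost}\le4k\cos\varphi+\gamma^2$ with $\gamma\le1$. By (13), both $M_ix_{i-1}$ and $M_ix_i$ are within $2\gamma$ of $y_i$, and $x_i^\dagger y_i-\cos\varphi\le\gamma^2$. Hence $\|x_i-x_{i-1}\|\le C\gamma$ and

$$
\sin\varphi\,|x_i^\dagger R_ix_i|=|x_i^\dagger M_ix_i-\cos\varphi|\le3\gamma .
$$

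It follows that $|x_0^\dagger R_ix_0|\le Ck\gamma$ for all $i$. With $\gamma=cp^{-8}/k$ and $c$ small, this is impossible in case (b) of Lemma 2.

The optima in the two cases of Lemma 2 thus differ by at least $\gamma^2$, and both are at most $Nb$. Since $p\le N$, the relative gap is at least $c'N^{-19}$, which exceeds $N^{-20}$ for large $N$. ∎

#### A.1.3 Proof of Theorem 3

Consider the variant of (1) with constraint $\rho(\Pi_\ell,\Pi_{\ell+1})\le\rho_0$, where $\rho$ is the geodesic distance of Fact 1. We first reduce this variant to rank-one instances of (1).

Write each $F_\ell$ as a sum of $p$ real matrices $yy^\dagger$, placed at a cluster of $p$ consecutive frequencies. Insert zero matrices so that adjacent clusters are $L$ steps apart, and put $\varepsilon=\rho_0/L$. A solution of the variant gives a path of the same value, which is constant on clusters and geodesic between them.

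Conversely, given a path, let $P_\ell$ be its first projection in cluster $\ell$. The value of the path is within $p\varepsilon\sum_\ell\operatorname{tr}F_\ell$ of $\sum_\ell\operatorname{tr}(F_\ell P_\ell)$. For $\varepsilon\le1$,

$$
\rho(P_\ell,P_{\ell+1})\le(L+p)\varepsilon(1+\varepsilon)=:\rho_0+\zeta .
$$

Set $P_1'=P_1$, and obtain $P'_{\ell+1}$ by moving from $P'_\ell$ toward $P_{\ell+1}$ along a shortest geodesic, as far as the bound $\rho_0$ allows. By induction $\rho(P_\ell,P'_\ell)\le\ell\zeta$. A polynomially large $L$ therefore makes the two optima agree to any prescribed inverse-polynomial accuracy. The same argument allows $\varepsilon^2$ to be rounded upward.

For $d=1$, the variant is (1) with a reparametrized $\varepsilon$. So (II) follows from Theorem 2.

For (I), let $\psi(x)=\frac12\arcsin^2x$. Then $\rho(P,Q)^2=2\operatorname{tr}\psi(D)$. Put $\rho_0^2=2\operatorname{tr}\psi(D_0)$, and replace the terms $\pm D_0$ in (8) by $\pm\psi'(D_0)$, leaving $\{Y,D_0\}$ unchanged. Up to a computable constant, the objective becomes

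$$
\Phi'=t\langle\{Y,H\},\Delta\rangle+\langle\psi'(D_0),\Delta\rangle .
$$

If $(a_i,u_i)$ and $(b_j,v_j)$ are the eigenpairs of $D$ and $D_0$, then

$$
\operatorname{tr}\psi(D)-\operatorname{tr}\psi(D_0)-\langle\psi'(D_0),\Delta\rangle=\sum_{i,j}|u_i^\dagger v_j|^2\big[\psi(a_i)-\psi(b_j)-\psi'(b_j)(a_i-b_j)\big],
$$

while $\|\Delta\|^2=\sum_{i,j}|u_i^\dagger v_j|^2(a_i-b_j)^2$. Since $\psi''\ge1$, every feasible pair has $\Phi'\le\Phi$.

For the pair in (11), $D$ and $D_0$ have the same spectrum, so the pair is feasible. On the convex hull of this spectrum $\psi''\le1+C\mu^2$. Hence $\Phi'\ge\Phi-C\mu^2\|\Delta\|^2$ for this pair. Estimate (12) thus holds with a different computable $\Gamma_1$ and one more error term $C\mu^2t^2k$. Choosing $\mu\le w$ proves (I).

For (III), let $(A,\eta)$ be a sparse PCA instance of order $N$ as in Fact 2. Factor $A_{\ell\ell'}=y_\ell^\dagger y_{\ell'}$ and take $\varepsilon=N^{-3}$. Over constant paths, the localized optimum is

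$$
\max_{|S|=\eta}\lambda_1\Big(\sum_{\ell\in S}y_\ell y_\ell^\dagger\Big)=\max_{|S|=\eta}\lambda_1(A_{SS})\ge\frac{\operatorname{tr}A}{N}.
$$

Every path stays within $N\varepsilon$ of its first projection. Allowing all paths therefore adds at most $N\varepsilon\operatorname{tr}A$, a relative change of at most $1/N$. Fact 2 completes the proof. ∎

#### A.1.4 Proof of Theorem 4, Part (I)

For some residue class, the deleted windows carry at most a fraction $1/b\le\delta$ of the value of an optimal path. Paths on different blocks can always be joined, and the joins contribute nonnegative amounts. It is therefore enough to attain a factor $(1-\delta)^3$ on each block.

Fix a block with optimum $v$, and let $\Lambda=\|\sum_\ell F_\ell\|_{op}$, the sum being over the block. Constant paths show that $\Lambda\le v$.

The subspaces of an optimal path at the knots lie in a space of dimension $r$. By Fact 1 they have frames $XG_i^*J$, where $X$ is an isometry, $G_1^*=I$ and $G^*_{i+1}=G^*_iE(B_i^*)$. The singular values $\phi$ of $B_i^*$ lie in $[0,\pi/2]$, and $\chi(B_i^*)\le m\varepsilon$. We claim that

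$$
\sin\big((1-\tau)\phi/m\big)\le(1-\tau^2)\,(\sin\phi)/m .
$$

For $m=1$, the ratio $\sin((1-\tau)\phi)/\sin\phi$ increases in $\phi$, so it is at most $\cos(\tau\pi/2)\le1-\tau^2$. For $m\ge2$, (4) gives $\sin\phi\le\tau$, so $\phi\le\tan\phi\le(1+\tau)\sin\phi$. This proves the claim, and hence $\chi((1-\tau)B_i^*/m)\le(1-\tau^2)\varepsilon$.

Let $B_i$ be a grid point within $\tau^3/12$ of $(1-\tau)B_i^*$. The function $\chi$ is $2\sqrt2$-Lipschitz and $m\varepsilon\ge\tau/2$, so $(B_i)$ is a shape. Since $\|B_i^*\|_{op}\le\pi m\varepsilon/(2\sqrt2)$, we also have $\|B_i-B_i^*\|_{op}\le2\tau m\varepsilon$. Telescoping gives $\|G_i-G_i^*\|_{op}\le2\tau T$. The frames $XG_iJ$ and $XG_i^*J$ therefore differ by at most $2\tau T\sqrt d$.

Apply Lemma 3 to the optimal path and to the path of this shape. The triangle inequality and (4) give

$$
\sqrt{q(X)}\ge\sqrt v-(2\tau+2\tau T\sqrt d)\sqrt{k\Lambda}\ge\big(1-7\sqrt{\tau dT^3}\big)\sqrt v=(1-\delta)\sqrt v .
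$$

Lemma 4 loses one further factor $1-\delta$. Finally, $k$, $r$ and $1/\tau$ are bounded by polynomials in $d/\delta$, so there are $2^{\mathrm{poly}(d/\delta)}$ shapes. ∎

#### A.1.5 Proof of Theorem 4, Part (II)

Use blocks with $b=2$ and cells with $\tau=1/(48T)$. By (4), $k\le Cd$ and $\tau\sqrt k\le1/4$. As before, it suffices to treat one block with optimum $v\ge\Lambda$.

In the notation of Lemma 3, maximize $\mathcal N(W)^2$ over matrices $W_\ell$ with $p$ rows and any common number of columns, subject to

$$
W_\ell W_\ell^\dagger\preceq I,\qquad\|W_\ell\|^2\le d,\qquad\|W_{\ell+1}-W_\ell\|\le\varepsilon .
$$

This is a semidefinite program in the block matrix $(W_\ell W_{\ell'}^\dagger)$, and its value is at least $v$. Let $W'$ interpolate a solution linearly between the knots and be constant on the last cell. Lemma 3, applied to $W$ and to $W'$, gives $\mathcal N(W')\ge\sqrt v/2$.

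Let $G$ have $d$ columns and independent complex Gaussian entries of variance $1/d$, and put $M_\ell=W'_\ell G$. We use Chevet's inequality and Gaussian concentration (Vershynin, 2018). For $K$ above an absolute constant and any fixed $A$, they show that each of

$$
\|AG\|_{op}\le K\max(\|A\|_{op},\|A\|/\sqrt d),\qquad\|AG\|\le K\|A\|
$$

fails with probability at most $e^{-cK^2d}$. Apply the first bound at the knots and the second to differences of adjacent knots. Since $k\le Cd$, an absolute constant $K$ ensures, with probability at least $0.99$, that $\|M_\ell\|_{op}\le K$ and $\|M_{\ell+1}-M_\ell\|\le K\varepsilon$ for all $\ell$.

The variable $\mathcal N(M)^2$ is a nonnegative Gaussian quadratic form with mean $\mathcal N(W')^2$. By the Paley–Zygmund inequality, it is at least $v/8$ with probability at least $1/12$.

Suppose that both events occur. Fix a $p\times d$ isometry $V_0$, and let $\Pi_\ell^\pm$ project onto the range of $V_\ell^\pm=V_0\pm M_\ell/(4K)$. The singular values of $V_\ell^\pm$ lie in $[3/4,5/4]$. Hence

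$$
\|\Pi^\pm_{\ell+1}-\Pi^\pm_\ell\|=\sqrt2\,\|(I-\Pi_\ell^\pm)\Pi^\pm_{\ell+1}\|\le\tfrac{4\sqrt2}{3}\|V^\pm_{\ell+1}-V^\pm_\ell\|\le\varepsilon/2 ,
$$

so both sequences are paths. Also $\Pi_\ell^\pm\succeq\frac{16}{25}V_\ell^\pm V_\ell^{\pm\dagger}$. The average of their two values is therefore at least $\mathcal N(M)^2/(25K^2)\ge v/(200K^2)$. Repeating $C\log(2N)$ times per block and keeping the best feasible outcome proves the claim. ∎

### A.2 Preliminary Lemmas

The first lemma uses a bounded number of tests to force a unitary matrix to be nearly diagonal. Letting a Cayley expander act on matrices by conjugation is an idea from the construction of quantum expanders (Harrow, 2008).

**Lemma 1.** *For $m\ge4$ one can construct in polynomial time an integer $r\le4m$ and real orthogonal matrices $A_1,A_2,A_3$ of order $mr$ with the following properties. They commute with $\operatorname{diag}(u)\otimes I_r$ for every $u$. For each unitary $U$ of order $mr$ there is $u\in\{\pm1\}^m$ with*

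$$
\|U-\operatorname{diag}(u)\otimes I_r\|\le C\gamma,\qquad\text{where }\gamma=\|U-U^\dagger\|+\sum_{i=1}^3\|U-A_iUA_i^\dagger\| .
$$

*Proof.* Let $2^j$ be the least power of two exceeding $m$. Choose a prime $q\in(2^j,2^{j+1})$ and put $r=q+1$. Take $m$ nonconstant rows of the Sylvester–Hadamard matrix of order $2^j$ and pad them with ones. This gives $z_1,\dots,z_m\in\{\pm1\}^r$ whose inner products with each other and with $\mathbf 1$ lie in $[0,r/2]$.

Put $Z_x=\operatorname{diag}(z_x)$ and $A_3=\bigoplus_xZ_x$. For $i=1,2$ put $A_i=I_m\otimes\pi_i$, where $\pi_1,\pi_2$ are the permutation matrices of the generators in Fact 3 acting on the projective line over $\mathbb F_q$.

This action is doubly transitive, so its commutant is spanned by $I$ and $\mathbf 1\mathbf 1^\dagger$. Apply Fact 3 to the conjugation action. It gives a matrix $U'$ with blocks $U'_{xy}=\alpha_{xy}I+\beta_{xy}\mathbf 1\mathbf 1^\dagger/r$ and $\|U-U'\|\le C\gamma$. Hence

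$$
\sum_{x,y}\|Z_xU'_{xy}-U'_{xy}Z_y\|^2\le C\gamma^2 .
$$

The off-diagonal entries of the $(x,y)$ term contribute

$$
\frac{|\beta_{xy}|^2}{r^2}\sum_{i\ne i'}\big(z_x(i)-z_y(i')\big)^2\ge\frac{|\beta_{xy}|^2}{r^2}\Big(\frac32r^2-4r\Big)\ge|\beta_{xy}|^2,
$$

because $r\ge8$. So all $\beta_{xy}$ can be set to zero at a cost of $C\gamma$ in norm. For $x\ne y$ the $(x,y)$ term then equals $|\alpha_{xy}|^2\|z_x-z_y\|^2\ge\|\alpha_{xy}I\|^2$, so these blocks can be removed at a cost of $C\gamma$ as well.

Thus $U$ is within $C\gamma$ of some $\operatorname{diag}(\alpha)\otimes I_r$. Since $\|U-U^\dagger\|\le\gamma$, we may take $\alpha$ real. The columns of $U$ have norm one, so $r\sum_x(|\alpha_x|-1)^2\le C\gamma^2$. Take $u_x$ to be the sign of $\alpha_x$. ∎

The next lemma encodes 2-out-of-4 satisfiability in a vector with entries of equal modulus, as in Aaronson et al. (2009).

**Lemma 2.** *There is $c>0$ with the following property. Given real rational $p\times p$ reflections $R_1,\dots,R_k$ with $k\ge p-1$, it is NP-hard to distinguish between two cases:*

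*(a) some real unit vector $x$ has $x^\dagger R_ix=0$ for all $i$;*

*(b) every complex unit vector $x$ has $\max_i|x^\dagger R_ix|>cp^{-8}$.*

*Proof.* Take an instance of the 2-out-of-4 problem in Fact 2, padded so that the number $p\ge8$ of variables is a power of two. Include the $p-1$ diagonal reflections given by the nonconstant Sylvester–Hadamard rows. For each clause $S$ include $\operatorname{diag}(s)-\frac12\mathbf 1_S\mathbf 1_S^\dagger$, where $s\in\{\pm1\}^p$ sums to zero and equals one on $S$. This is a reflection because $|S|=4$. A satisfying assignment $u$ gives (a) with $x=u/\sqrt p$.

Conversely, suppose that a complex unit vector has $|x^\dagger R_ix|\le\gamma=cp^{-8}$ for all $i$. Inverting the Hadamard matrix gives $\big||x_j|^2-1/p\big|\le\gamma$. Each clause then satisfies $|\sum_{j\in S}x_j|^2\le2(p+1)\gamma$. The phases $z_j=x_j/|x_j|$ therefore satisfy $|\sum_{j\in S}z_j|\le6p\sqrt\gamma=6\sqrt c\,p^{-3}$.

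Four complex numbers of modulus one with sum $\sigma$ obey

$$
(z_1+z_2)(z_1+z_3)(z_1+z_4)=z_1^2\sigma+z_1z_2z_3z_4\,\bar\sigma .
$$

So one factor on the left has modulus at most $(2|\sigma|)^{1/3}$. For small $c$, every clause thus splits into two pairs whose sums both have modulus less than $2/p$.

Multiply all the $z_j$ by a common phase so that $|\operatorname{Re}z_j|\ge\sin(\pi/(2p))\ge1/p$ for all $j$. In each pair the real parts must then have opposite signs. Hence $u_j=\operatorname{sign}\operatorname{Re}z_j$ satisfies every clause. ∎

**Lemma 3.** *On a block divided into cells as in Section 3.1, define the seminorm $\mathcal N(V)=\big(\sum_\ell\operatorname{tr}(V_\ell^\dagger F_\ell V_\ell)\big)^{1/2}$ and let $\Lambda=\|\sum_\ell F_\ell\|_{op}$. Suppose that $\|V_{\ell+1}-V_\ell\|\le\varepsilon$ for all $\ell$, and let $\bar V_\ell$ be the value of $V$ at the knot of the cell containing $\ell$. Then*

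$$
\mathcal N(V-\bar V)\le\tau\sqrt{k\Lambda}.
$$

*By Fact 1, every path has frames satisfying the hypothesis.*

*Proof.* On one cell, $V_\ell-\bar V_\ell$ is a sum of at most $m-1$ sequences of the form $1\{\ell>j\}(V_{j+1}-V_j)$. Each has seminorm at most $\varepsilon\sqrt\Lambda$. Since $(m-1)\varepsilon\le\tau$, the cell contributes at most $\tau^2\Lambda$ to $\mathcal N(V-\bar V)^2$. Sum over the $k$ cells. ∎

The last lemma penalizes a Frobenius norm so that a semidefinite solution is either spread out or correlated with the unknown optimizer. A similar device is used in list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020).

**Lemma 4.** *Let $r\le p$ and let $q$ be a positive semidefinite quadratic form on $\mathbb C^{p\times r}$, with maximum $q^*$ over isometries. An isometry $X$ with $q(X)\ge(1-\delta)q^*$ can be found deterministically in time $2^{\mathrm{poly}(r/\delta)}$ times a fixed polynomial in the input size.*

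*Proof.* Identify a matrix $X$ with a vector $x\in\mathbb R^{2pr}$, and $q$ with a symmetric matrix, scaled so that $\|q\|_{op}=1$. Every contraction is the average of two isometries, obtained by replacing each singular value $\sigma$ by $\sigma\pm i\sqrt{1-\sigma^2}$. By convexity it therefore suffices to find a good contraction, and $q^*\ge1$. Let $x^*$ be an optimal isometry, so that $\|x^*\|^2=r$.

Let $\mathcal G$ be the linear map on symmetric matrices with $\mathcal G(xx^\top)=X^\dagger X$, and let

$$
\mathcal K=\{(y,S):S\succeq yy^\top,\ \mathcal G(S)\preceq I_r\}.
$$

On $\mathcal K$ we have $\operatorname{tr}S\le r$. Put $\kappa=c\delta^4/r^7$ and $a=\kappa/\sqrt{18r}$.

*The search tree.* The nodes are vectors $w$ with $\|w\|\le2\sqrt r$, and the root is $w=0$. At a node, maximize the concave function

$$
\langle q,S\rangle-\kappa^{-1}\|\Sigma\|^2,\qquad\Sigma:=S-yw^\top-wy^\top+ww^\top,
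$$

over $\mathcal K$. Note that $\Sigma\succeq(y-w)(y-w)^\top$ and $\operatorname{tr}\Sigma\le9r$. Let $(\lambda_j,u_j)$ be the eigenpairs of the optimal $\Sigma$. The children of $w$ are the vectors $w\pm au_j$ for which $\lambda_j\ge\kappa^2/(2r)$ and the norm bound holds. There are at most $36r^2/\kappa^2$ of them. We explore the tree to depth $\lceil r/a^2\rceil$, so it has $2^{\mathrm{poly}(r/\delta)}$ nodes.

*Some node is good.* Put $z=x^*-w$, and call $w$ good if $z^\top\Sigma z\le\kappa^2$. Suppose that $w$ is not good and $\|z\|^2\le r$. Eigenvalues below $\kappa^2/(2r)$ contribute at most $\kappa^2/2$ to $z^\top\Sigma z$. The others sum to at most $9r$, so one of their eigenvectors has $|u_j^\top z|\ge a$. One of $w\pm au_j$ then reduces $\|z\|^2$ by at least $a^2$, and it satisfies the norm bound. Starting from the root, we must reach a good node within the stated depth.

At that node, first-order optimality in the direction of $(x^*,x^*x^{*\top})\in\mathcal K$ gives

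$$
\langle q,S\rangle-2\kappa^{-1}\|\Sigma\|^2\ge q^*-2\kappa^{-1}z^\top\Sigma z\ge q^*-2\kappa .
$$

Since $\langle q,S\rangle\le r$, we conclude that $\langle q,S\rangle\ge q^*-2\kappa$ and $\|\Sigma\|^2\le2\kappa r$.

*Rounding.* Let $x=w+\xi$, where $\xi=\sum_j\pm\sqrt{\lambda_j}\,u_j$ with independent uniform signs. For a symmetric $B$ with $\|B\|_{op}\le1$,

$$
x^\top Bx-\langle B,S\rangle=2w^\top B\big(\xi-(y-w)\big)+\big(\xi^\top B\xi-\langle B,\Sigma\rangle\big).
$$

At a good node, the mean square of this error is at most $C(r\|\Sigma\|+\|\Sigma\|^2)\le C'r\sqrt{\kappa r}$. Apply this to $q$ and to the real and imaginary parts of the $r^2$ entries of $X^\dagger X$. For small $c$, the sum of the squared errors has mean at most $\delta^2/16$. This sum is a quartic polynomial in the signs, so the method of conditional expectations finds signs for which it is at most its mean.

The resulting matrix satisfies $X^\dagger X\preceq(1+\delta/4)I$ and $q(X)\ge(1-\delta/2)q^*$. Thus $X/\|X\|_{op}$ is a contraction of value at least $(1-\delta)q^*$. The algorithm rounds at every node and returns the best result. ∎

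### A.3 Background Results

**Fact 1** (principal angles; Davis, 1958; Edelman et al., 1998). Let $P,Q$ be projections of rank $d$ with principal angles $\phi_j\in[0,\pi/2]$.

- The nonzero eigenvalues of $P-Q$ are the nonzero numbers $\pm\sin\phi_j$.
- The geodesic distance induced by the Frobenius norm is $\rho(P,Q)=(2\sum_j\phi_j^2)^{1/2}$. Hence $\|P-Q\|\le\rho(P,Q)\le\pi\sqrt{d/2}$, and $\rho(P,Q)\le(1+\varepsilon)\varepsilon$ when $\|P-Q\|\le\varepsilon\le1$.
- Every frame of $P$ is within $\|P-Q\|$ of a frame of $Q$.
- In the notation of Section 3.2, every projection of rank $d$ on $\mathbb C^r$ has a frame $E(B)J$ with $\|B\|_{op}\le\pi/2$. Moreover $\chi(B)^2=2\sum_j\sin^2\sigma_j$, where the $\sigma_j$ are the singular values of $B$.

**Fact 2.** The following problems are NP-hard.

- Estimating the maximum cut of a cubic graph on $m$ vertices to within $gm$, for some absolute constant $g>0$ (Alimonti and Kann, 2000, with the PCP theorem).
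- Approximating $\max_{|S|=\eta}\lambda_1(A_{SS})$ within some constant factor less than one, for a real positive semidefinite $A$ (Chan et al., 2016).
- The 2-out-of-4 problem: given four-element sets $S$, decide whether some $u\in\{\pm1\}^p$ has $\sum_{j\in S}u_j=0$ for all of them. This follows from the dichotomy theorem of Schaefer (1978). Repeated variables within a clause can be removed, since two clauses $\{x,a,b,c\}$ and $\{x',a,b,c\}$ with fresh $a,b,c$ express $u_x=u_{x'}$.

**Fact 3** (Selberg's theorem; see Lubotzky, 1994, Chapter 4). The Cayley graphs of $SL_2(\mathbb F_q)$, $q$ prime, with generators $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ form an expander family. Equivalently, in every unitary representation of these groups, each vector $v$ is within $C(\|g_1v-v\|+\|g_2v-v\|)$ of an invariant vector.
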